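\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Fluctuation theorem and empirical renormalizable condition
in statistical learning theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayes posterior is a Gibbs measure, and the equations of states behind
the information criterion WAIC are its fluctuation-dissipation relations.
They concern asymptotic averages, and do not say how far WAIC is from the
generalization loss for the sample at hand.
In this paper, we prove the fluctuation theorem
$E[\det(I+tM)e^{-tnG}]=1$, where $G$ is the generalization loss and $M$ is
a matrix computed from the sample, whose trace is a form of WAIC.
The identity is exact for every $n$ when the sample size is Poisson with
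mean $n$ and an arbitrarily small fraction of the data is randomly
down-weighted. It needs no realizability, regularity, renormalizability,
or analyticity. We then define a renormalizable condition which involves
only the observed sample, and obtain a finite-sample confidence interval
for $G$ that is valid for every true distribution, model, and bounded score.
For compact analytic models with bounded log density ratio, the interval
for the excess Gibbs loss has length $O_p(1/n)$ if and only if the problem
is renormalizable.
\end{abstract}

\section{Introduction}

The posterior distribution of Bayes statistics is a Gibbs measure whose
Hamiltonian is built from the training sample. In this language, Watanabe's
equations of states \cite{Cambridge,NN} are fluctuation-dissipation relations:
they equate the average gap between the generalization and training losses
with a posterior variance. They apply to singular models such as neural
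networks and mixtures, and they are the foundation of WAIC.
In \cite{Ren}, Watanabe isolated the property that makes the algebraic
geometrical theory work, namely that the variance of the Hamiltonian is
controlled by its mean, and called it the renormalizable condition.
He left two questions. Is there a law that contains both the renormalizable
and the nonrenormalizable cases? How do the Bayes observables behave as
random variables?

The second question is the one that a user of WAIC faces, since the user has
only one sample. In the renormalizable case the limit laws are known
\cite{JMLR,Book2018}, but they depend on the unknown true distribution, and
so does renormalizability itself. Without the condition, the free energy has
been analyzed for finitely many optimal distributions \cite{Nagayasu}.
In practice, the usual standard error of Bayes cross validation can be badly
calibrated when two models make similar predictions \cite{Sivula}. This is
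the scale $1/n$ on which singular learning theory lives.

In physics, a fluctuation-dissipation relation is the lowest order of an exact
identity, such as that of Jarzynski \cite{Jarzynski}. In this paper, we show that
the same is true of learning. Theorem \ref{th:ft} is an exact identity, common to
the renormalizable and nonrenormalizable cases. Its first order is the equation
of states, and its second order is an unbiased estimator of the squared error of
WAIC. Theorem \ref{th:ci} turns it into a confidence interval, by means of a
renormalizable condition on the observed sample. Theorems \ref{th:ren} and
\ref{th:non} show that this empirical condition detects Watanabe's condition.
The identity belongs to the family of anticipative change of variables formulas
of Ramer \cite{Ramer} and Privault \cite{Privault}. Section \ref{sec:disc}
explains this relation and the limits of our results.

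\section{Bayes Learning Theory}

Let $q$ be the true distribution on a Borel space ${\cal X}$, and let $\varphi$ be
a prior on a Borel space $W$. For a model $p(x|w)$, put
\[
f(x,w)=\log\frac{p_0(x)}{p(x|w)}.
\]
Until Section \ref{sec:ren}, $p_0$ is any fixed positive function, for example
$1$ or a baseline density. It only fixes the origin of the losses.
We assume throughout that $f$ is measurable and that, for each $x$, the function
$f(x,\cdot)$ is bounded below and square integrable under $\varphi$.

Let ${\cal P}$ be the set of distributions on $W$ that have a bounded density with
respect to $\varphi$, and let $D(\cdot\|\cdot)$ be the relative entropy. Fix
$0<\beta<\infty$. Points $x_1,\dots,x_k$ with weights $s\in[0,1]^k$ define the posterior
\[
\pi_s(dw)=\frac1Z\exp\Bigl(-\beta\sum_{i=1}^k s_if(x_i,w)\Bigr)\varphi(dw)\in{\cal P}.
\]

Fix $0\le\epsilon\le1$. Put $\omega(\tau)=0$ for $\tau\le0$,
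$\omega(\tau)=\tau/\epsilon$ for $0<\tau<\epsilon$, and $\omega(\tau)=1$ otherwise.
The {\it marked sample} is $(X_i,\tau_i)_{i\le N}$, where $N$ is Poisson with mean $n$,
each $X_i$ has law $q$, each mark $\tau_i$ is a standard exponential variable generated
by the learner, and all of them are independent. The weights are $s_i=\omega(\tau_i)$.
We write $\pi$ for the resulting posterior and $\langle\;\rangle$ for its expectation.
All weights are one outside the set
\[
A=\{i;\ \tau_i<\epsilon\},
\]
which contains on average a fraction at most $\epsilon$ of the data.
If $\epsilon=0$, then $\pi$ is the ordinary posterior. Note that
$\bar\omega=E[\omega(\tau_1)]$ lies in $[1-1/e,1]$.

\vskip3mm\noindent{\bf Definition}.
A {\it score} is a measurable function $g(x,\pi)$ on ${\cal X}\times{\cal P}$ such that
$s\mapsto g(x,\pi_s)$ is $C^1$ on $[0,1]^k$ for all $x,x_1,\dots,x_k$.
Its {\it generalization loss}, training values, and {\it susceptibility} are
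\[
G=E_X[g(X,\pi)],\qquad g_i=g(X_i,\pi),\qquad
\chi_{ij}=-\frac{\partial}{\partial s_j}g(X_i,\pi_s),
\]
where $E_X$ is the average over a test point $X$ with law $q$.
\vskip3mm

Write $f_i=f(X_i,w)$ and $C_{ij}=\langle f_if_j\rangle-\langle f_i\rangle\langle f_j\rangle$.
The main examples are the Gibbs score and the Bayes score,
\begin{align*}
g&=\bar f(x,\pi)\equiv\int f(x,w)\,\pi(dw), & \chi_{ij}&=\beta C_{ij},\\
g&=-\log\int e^{-f(x,w)}\pi(dw), &
\chi_{ij}&=\beta\Bigl(\langle f_j\rangle-\frac{\langle f_je^{-f_i}\rangle}{\langle e^{-f_i}\rangle}\Bigr).
\end{align*}
The comparison of two models is also an example. Take $W=W_1\times W_2$ with the product
prior, let $f$ be the sum of the two log density ratios, and let $g$ be the difference of
the scores of the two marginals. Then $G$ is the difference of the two generalization
losses, and $p_0$ cancels.

\vskip3mm\noindent{\bf Definition}.
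The {\it WAIC matrix} is the $N\times N$ matrix
\[
M_{ij}=g_i\,\delta_{ij}+\frac1\epsilon\,\chi_{ij}\,1\{i\in A,\ j\in A\},
\]
where the second term is absent if $\epsilon=0$. We put $\|M\|^2=\sum_{i,j}M_{ij}^2$.
\vskip3mm

The matrix $M$ is calculated without knowledge of $q$. For the Gibbs score and $\epsilon>0$,
\begin{equation}\label{eq:waic}
\tr M=\sum_{i=1}^N\langle f_i\rangle+V,\qquad V=\frac\beta\epsilon\sum_{i\in A}C_{ii}.
\end{equation}
This is the criterion $G_t+\beta Y_t$ of \cite{Ren}, summed over the sample, with the
functional variance estimated from the random subset $A$. Theorem \ref{th:ren}(b) makes
the agreement precise. For other scores, $\tr M$ is the corresponding form of the
posterior covariance criterion of Iba and Yano \cite{Iba}.

\section{Generating Function and Fluctuation Theorem}

The generating function of \cite{Ren} determines the averages of the observables.
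To capture their joint fluctuation, we use the following one.

\begin{theorem}[Fluctuation theorem]\label{th:ft}
Let $0<\epsilon\le1$. Assume that there is a function $B\ge1$ with $E_X[B(X)^2]<\infty$
such that, for all points and weights,
\begin{equation}\label{eq:env}
|g(x,\pi_s)|\le B(x),\qquad |\partial g(x,\pi_s)/\partial s_j|\le B(x)B(x_j).
\end{equation}
Then, for every $n>0$ and every $t\in{\mathbb C}$,
\begin{equation}\label{eq:ft}
E\bigl[\det(I+tM)\,e^{-tnG}\bigr]=1.
\end{equation}
\end{theorem}

Condition (\ref{eq:env}) holds for the Gibbs and Bayes scores, and for their differences
between two models, if $\sup_w|f(x,w)|$ is square integrable under $q$ for each model.
Put $R=\tr M-nG$. Near $t=0$, the integrand of eq.(\ref{eq:ft}) is
$\exp(tR-\frac{t^2}{2}\tr M^2+\frac{t^3}{3}\tr M^3-\cdots)$.
The domination shown in the proof allows us to compare Taylor coefficients, and we obtain
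{\it equations of states of all orders},
\begin{align}
E[nG]&=E[\tr M],\label{eq:o1}\\
E[(\tr M-nG)^2]&=E[\tr M^2],\label{eq:o2}\\
E[R^3]&=E[3R\tr M^2-2\tr M^3],\nonumber
\end{align}
and so on. None of them has a remainder term.

For the Gibbs score with $f\ge-b$, the matrix $I+tM$ is positive semidefinite when
$t>0$ and $tb\le1$. Hence Markov's inequality shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:second}
nG\ge\frac1t\log\det(I+tM)-\frac1t\log\frac1\delta .
\end{equation}
Thus overfitting can be certified from the training sample, whether or not the problem
is renormalizable.

The proof counts samples that select themselves. Let $|g|\le b$, let $t$ be real with
$|t|b<1$, and put
\[
u(x,\pi)=\log(1+t\,g(x,\pi)).
\]
Let $\Pi$ be a Poisson process on ${\cal X}\times\RR$ with intensity $n\,q(dx)\,e^{-v}dv$.
Each $\pi\in{\cal P}$ selects the marked sample
\[
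S(\pi)=\{(x,\,v+u(x,\pi));\ (x,v)\in\Pi,\ v+u(x,\pi)>0\},
\]
which is finite because $u$ is bounded. We call $\pi$ a {\it fixed point} if the posterior
of $S(\pi)$ is $\pi$.

\begin{lemma}\label{lem:kr}
Let $0\le\epsilon\le1$. For every measurable symmetric function $H\ge0$ of a marked sample,
\[
E\Bigl[\sum_{\pi:\ {\rm fixed\ point}}H(S(\pi))\Bigr]
=E\bigl[H\,|\det(I+tM)|\,e^{-tnG}\bigr].
\]
\end{lemma}

\begin{proof}
Given $x_1,\dots,x_k$, define
\begin{equation}\label{eq:phi}
\Phi_i(\tau)=\tau_i-u(x_i,\pi_{\omega(\tau)}),\qquad i=1,\dots,k,
\end{equation}
where $\omega$ acts on each coordinate. This map is Lipschitz on $(0,\infty)^k$, and
almost everywhere
\[
\frac{\partial\Phi_i}{\partial\tau_j}
=\delta_{ij}+\frac{t\,\chi_{ij}}{\epsilon(1+tg_i)}1\{j\in A\}.
\]
The columns outside $A$ are unit vectors, so only the block $A\times A$ contributes to
the determinant. Therefore
\begin{equation}\label{eq:jac}
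\det\Phi'(\tau)\prod_{i=1}^k(1+tg_i)=\det(I+tM).
\end{equation}

Up to ordering, a fixed point that selects $k$ points is the same thing as $k$ distinct
points $(x_i,v_i)$ of $\Pi$ together with a solution $\tau\in(0,\infty)^k$ of $\Phi(\tau)=v$,
such that no other point of $\Pi$ lies in $\{(x,v');\ v'+u(x,\pi_{\omega(\tau)})>0\}$.
This set has intensity $nE_X[e^u]=n+tnG$.
The multivariate Mecke formula \cite[Theorem 4.4]{LastPenrose} says that an expected sum
over $k$ distinct points of $\Pi$ is an integral against the product intensity, in which
the remaining points form an independent copy of $\Pi$. Hence the left side of the lemma is
\[
\sum_{k\ge0}\frac{n^k}{k!}\int q^k(dx)\int_{\RR^k}dv\;e^{-\sum_iv_i}
\sum_{\tau>0:\ \Phi(\tau)=v}H\,e^{-n-tnG}.
\]
Apply the area formula for Lipschitz maps,
$\int dv\sum_{\Phi(\tau)=v}h(\tau)=\int h\,|\det\Phi'|\,d\tau$.
Since $e^{-v_i}=e^{-\tau_i}(1+tg_i)$, eq.(\ref{eq:jac}) gives
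\[
\sum_{k\ge0}\frac{e^{-n}n^k}{k!}\int q^k(dx)\int_{(0,\infty)^k}d\tau\;
e^{-\sum_i\tau_i}\,H\,|\det(I+tM)|\,e^{-tnG},
\]
which is the right side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ft}]
Firstly, we reduce to bounded $g$ and small real $t$. We have $|G|\le E_X[B]$ and
$|M_{ij}|\le(2/\epsilon)B(X_i)B(X_j)$. By the expansion in principal minors and
Hadamard's inequality, for $|t|\le T$,
\[
|\det(I+tM)|\le\sum_{F\subset\{1,\dots,N\}}|F|^{|F|/2}\prod_{i\in F}\frac{2TB(X_i)^2}{\epsilon}.
\]
The expectation of the right side is $\sum_kk^{k/2}(2TnE_X[B^2]/\epsilon)^k/k!<\infty$.
Hence the left side of eq.(\ref{eq:ft}) is an entire function of $t$.
The score $b\tanh(g/b)$ also satisfies (\ref{eq:env}), and it converges to $g$, together
with its derivatives, as $b\to\infty$. By dominated convergence we may assume $|g|\le b$.
By analytic continuation we may assume that $t$ is real and $|t|b<1$.

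Secondly, apply Lemma \ref{lem:kr} to the indicators of $\det(I+tM)>0$ and $\det(I+tM)<0$,
and subtract. It remains to show that, almost surely,
\begin{equation}\label{eq:deg}
\sum_{\pi:\ {\rm fixed\ point}}\operatorname{sign}\det(I+tM)=1,
\end{equation}
where $M$ is evaluated at $S(\pi)$.

Lastly, let $|u|\le c$. Only the finitely many points $(x_i,v_i)_{i\le k}$ of $\Pi$ with
$v_i>-c$ can be selected. For these points, define $\Phi$ on all of $\RR^k$ by
eq.(\ref{eq:phi}). A point of weight zero does not affect the posterior, so the fixed
points correspond one to one to the solutions of $\Phi(\tau)=v$ in $\RR^k$.
Because $\epsilon>0$, the map $\Phi$ is Lipschitz on $\RR^k$. It differs from the identity
by a bounded map, so its Brouwer degree is one. It is $C^1$ outside the hyperplanes
$\tau_i\in\{0,\epsilon\}$. The image of these hyperplanes is a null set, and so is the set
of critical values, by Sard's theorem. Given $k$ and $x_1,\dots,x_k$, the vector $v$ has a
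density, so it almost surely avoids both sets. Then the signs of $\det\Phi'$ at the
solutions add up to one. The columns of $\Phi'$ with $\tau_j<0$ are also unit vectors, so
these are the signs in eq.(\ref{eq:deg}), by eq.(\ref{eq:jac}).
\end{proof}

The proof did not use the form of $\pi_s$. Theorem \ref{th:ft} therefore holds for any
learning algorithm that is symmetric in the weighted observations, ignores those of weight
zero, is $C^1$ in the weights, and satisfies (\ref{eq:env}).

\section{Empirical Renormalizable Condition}

For $t<0$ the determinant in eq.(\ref{eq:ft}) can be negative, so an upper bound for $G$ does
not follow from Markov's inequality. By Lemma \ref{lem:kr}, we need a property of the sample
which two different fixed points cannot both have.

For $\pi'\in{\cal P}$ and $y\ge0$, put
\begin{gather*}
\Delta_ig=|g(X_i,\pi')-g(X_i,\pi)|,\qquad \Delta_if=|\bar f(X_i,\pi')-\bar f(X_i,\pi)|,\\
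\omega_i(y)=\omega(\tau_i)-\omega(\tau_i-y).
\end{gather*}
Thus $\omega_i(y)$ is the weight that $X_i$ loses when its mark is lowered by $y$.
It is nondecreasing in $y$, it is at most $y/\epsilon$ if $\epsilon>0$, and its mean is
$(1-e^{-y})\bar\omega$.

\vskip3mm\noindent{\bf Definition}.
The marked sample is {\it empirically renormalizable} with constant $r>0$ if
\begin{equation}\label{eq:er}
D(\pi'\|\pi)>\beta\sum_{i=1}^N\omega_i(\Delta_ig/r)\,\Delta_if
\qquad\mbox{for all }\pi'\in{\cal P},\ \pi'\ne\pi.
\end{equation}
Let $\rho\in[0,\infty]$ be the infimum of such $r$.
\vskip3mm

Here $D(\pi'\|\pi)$ is the excess of the free energy
$\beta\sum_is_i\bar f(X_i,\pi')+D(\pi'\|\varphi)$ over its minimum. For the Gibbs score, the
right side behaves like $(\beta/r)\sum_i(\Delta_if)^2$. So (\ref{eq:er}) asks that the excess
loss dominate the squared distance from the optimum. This is Watanabe's condition, with the
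sample in place of $q$ and the posterior in place of the optimal parameter.
The number $\rho$ is a statistic. Events defined by (\ref{eq:er}) are complements of
projections of Borel sets, hence universally measurable.

\begin{theorem}\label{th:ci}
Let $0\le\epsilon\le1$, let $|g|\le b$ with $b>0$, and put $\kappa=b+\rho$.
The following hold for every $q$, model, prior, $\beta$, $n$, and $0<\delta<1$.

{\rm(a)} Every eigenvalue of $M$ has modulus at most $\kappa$, and for every real $t\neq0$,
\[
E\bigl[1\{|t|\kappa<1\}\det(I+tM)\,e^{-tnG}\bigr]\le1.
\]

{\rm(b)} For each $t>0$, with probability at least $1-\delta$, either $t\kappa\ge1$ or
\[
|nG-\tr M|\le\frac{t\,\|M\|^2}{2(1-t\kappa)}+\frac1t\log\frac2\delta .
\]

{\rm(c)} Put $j_0=\lceil\log_2(\max\{2\kappa,\|M\|\}/b)\rceil$ and
$\ell=\log(2j_0(j_0+1)/\delta)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:ci}
\Bigl|G-\frac{\tr M}{n}\Bigr|\le\frac{3\|M\|\sqrt{\ell}+4\kappa\ell}{n}.
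\end{equation}
In all three statements, $\kappa$ may be replaced by any larger statistic.
\end{theorem}

\begin{proof}
Firstly, we bound the eigenvalues. Outside $A\times A$ the matrix $M$ is diagonal with
entries $g_i$, so it suffices to treat the block $A\times A$. Let $r>\rho$, and let $y$ be a
real vector supported in $A$. Take $\pi'=\pi_{s+\eta y}$ and let $\eta\downarrow0$. Then
\begin{gather*}
D(\pi'\|\pi)=\tfrac12\eta^2\beta^2y^TCy+o(\eta^2),\\
\Delta_ig=\eta|(\chi y)_i|+o(\eta),\qquad\Delta_if=\eta\beta|(Cy)_i|+o(\eta).
\end{gather*}
For $i\in A$ and small $z$, we have $\omega_i(z)=z/\epsilon$. The nonstrict form of
(\ref{eq:er}) holds also for $\pi'=\pi$, so
\begin{equation}\label{eq:inf}
\sum_{i\in A}|(\chi y)_i|\,|(Cy)_i|\le\frac{r\epsilon}{2}\,y^TCy.
\end{equation}
Let $z$ be a complex eigenvector of the block, with eigenvalue $\mu$ and $|\mu|>b$.
Then $(\chi z)_i=\epsilon(\mu-g_i)z_i$ for $i\in A$. We have $z^*Cz>0$. Indeed, otherwise the
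real and imaginary parts of $z$ would be directions in which $\pi_s$ is constant, and
$\chi z$ would vanish. Apply (\ref{eq:inf}) to $y=\operatorname{Re}(e^{\sqrt{-1}\,\theta}z)$
and average over $\theta$. The average of $y^TCy$ is $z^*Cz/2$. The average of
$|\cos\theta\cos(\theta+\phi)|=\frac12|\cos\phi+\cos(2\theta+\phi)|$ is at least that of
$\frac12|\cos\theta|$, which exceeds $1/4$. Hence
\[
\epsilon(|\mu|-b)\,z^*Cz\le\sum_{i\in A}|(\chi z)_i|\,|(Cz)_i|\le r\epsilon\,z^*Cz,
\]
and so $|\mu|\le b+\rho$. In particular, $\det(I+tM)>0$ when $|t|\kappa<1$.

Secondly, we show that at most one fixed point selects a sample with $|t|\kappa<1$.
We may assume $|t|b<1$. Put $r=1/|t|-b$, and suppose that $\pi\ne\pi'$ are two such fixed
points. Then both samples satisfy (\ref{eq:er}) with this $r$.
Index by $i$ the points of $\Pi$ selected by either of them, and put
\[
\tau_i=v_i+u(x_i,\pi),\quad\tau_i'=v_i+u(x_i,\pi'),\quad
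s_i=\omega(\tau_i),\quad s_i'=\omega(\tau_i').
\]
The function $\log(1+ty)$ is $(1/r)$-Lipschitz on $|y|\le b$, so
$|\tau_i-\tau_i'|\le\Delta_ig/r$. If $s_i>s_i'$, then the point $i$ is selected by $\pi$, and
$s_i-s_i'\le\omega_i(\Delta_ig/r)$. Therefore (\ref{eq:er}) for $S(\pi)$, and by symmetry for
$S(\pi')$, gives
\[
\beta\sum_{s_i>s_i'}(s_i-s_i')\Delta_if<D(\pi'\|\pi),\qquad
\beta\sum_{s_i'>s_i}(s_i'-s_i)\Delta_if<D(\pi\|\pi').
\]
On the other hand, $\log(d\pi'/d\pi)$ equals $\beta\sum_i(s_i-s_i')f(x_i,w)$ plus a constant, so
\[
D(\pi'\|\pi)+D(\pi\|\pi')=\beta\sum_i(s_i-s_i')\{\bar f(x_i,\pi')-\bar f(x_i,\pi)\}
\le\beta\sum_i|s_i-s_i'|\Delta_if.
\]
This is a contradiction. Lemma \ref{lem:kr} with $H=1\{|t|\kappa<1\}$ now proves (a).

Thirdly, we use $|\log(1+z)-z|\le|z|^2/(2(1-|z|))$ for $|z|<1$, and Schur's inequality
$\sum|\mu|^2\le\|M\|^2$ for the eigenvalues. If $t\kappa<1$, they give
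\[
\log\det(I\pm tM)\ge\pm t\tr M-\frac{t^2\|M\|^2}{2(1-t\kappa)}.
\]
Markov's inequality, applied to (a) at $t$ and at $-t$, proves (b).

Lastly, apply (b) to all $t_j=2^{-j}/b$, $j\ge1$, with $\delta/(j(j+1))$ in place of $\delta$.
We may assume $\kappa<\infty$. Since $\ell\ge1$, the number
$t^*=1/\max\{2\kappa,\|M\|/\sqrt\ell\}$ lies in $[t_{j_0},t_1]$. So some $j\le j_0$ satisfies
$t^*/2<t_j\le t^*$. For this $j$, the bound in (b) is at most
$t^*\|M\|^2+2\ell/t^*\le3\|M\|\sqrt\ell+4\kappa\ell$, which proves (c).
\end{proof}

For the Gibbs score, (\ref{eq:inf}) shows that the block $A\times A$ of $(\beta/\epsilon)C$ has
its eigenvalues in $[0,\rho/2]$. Hence
\begin{equation}\label{eq:sqrt}
\|M\|\le\Bigl(\sum_ig_i^2\Bigr)^{1/2}+\sqrt{\rho V/2}.
\end{equation}
The penalty $V$ moves the center of the interval by $V/n$. For a given $\rho$, it enters
the width only through $\sqrt V/n$.

The statistic $\rho$ can be bounded by means of a single posterior average.

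\begin{lemma}\label{lem:rho}
Let a function $\psi(w)\ge0$ and numbers $c_i\ge0$, which may depend on the sample, satisfy
$\max\{\Delta_if,\Delta_ig\}\le c_i\int\psi\,|d\pi'-d\pi|$ for all $i$ and $\pi'$. Then
\[
\rho\le2\beta\bigl(1+\log\langle e^{\psi^2}\rangle\bigr)\,\Gamma,\qquad
\Gamma=\sup_{y>0}\frac1y\sum_ic_i\,\omega_i(c_iy).
\]
\end{lemma}

\begin{proof}
Put $\theta=\int\psi\,|d\pi'-d\pi|$. The right side of (\ref{eq:er}) is at most
$\beta\Gamma\theta^2/r$. The weighted Pinsker inequality of Bolley and Villani \cite{Bolley}
states that $\theta^2\le2(1+\log\langle e^{\psi^2}\rangle)D(\pi'\|\pi)$.
So (\ref{eq:er}) holds for every $r$ above the stated bound.
\end{proof}

For the Gibbs score, one may take $c_i=c$ and $\psi=\max_i|f_i-\langle f_i\rangle|/c$ for any $c>0$.

\section{Renormalizable Case}\label{sec:ren}

Now fix $q$ and the model, and let $n\to\infty$. Let $p_0=p(\cdot|w_0)$ minimize the expected
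log loss, so that $K(w)=E_X[f(X,w)]\ge0$. We use the renormalizable condition of \cite{Ren} in
its variance form, which is called relatively finite variance in \cite{Book2018}.

\vskip3mm\noindent{\bf Definition}.
The problem is {\it renormalizable} if there is a constant $c$ such that
$E_X[f(X,w)^2]\le c\,K(w)$ for all $w\in W$.
\vskip3mm

Consider a compact analytic model, that is, one satisfying the analytic assumptions of
\cite{Cambridge} with fourth moments. If it is renormalizable, then resolution of singularities
writes $f/\sqrt K$ in terms of function-valued analytic functions on finitely many compact
charts. It also shows that $\int e^{-nK}d\varphi$ has the exact order
$n^{-\lambda}(\log n)^{m-1}$. See \cite[Section 4]{Ren} and \cite{Cambridge,Book2018}.
We use only the following consequences. There are a constant $c_0$ and a function $B\ge1$ with
$E_X[B^4]<\infty$ such that
\begin{gather}
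|f(x,w)|\le B(x)\sqrt{K(w)},\label{eq:h1}\\
E\Bigl[\sup_{K(w)>0}\frac{|\sum_{i=1}^k\{f(X_i,w)-K(w)\}|}{\sqrt{K(w)}}\Bigr]\le c_0\sqrt k
\qquad(k\ge1),\label{eq:h2}\\
\int e^{-yK}d\varphi\le c_0\int e^{-2yK}d\varphi\qquad(y>0).\label{eq:h3}
\end{gather}
These properties pass to the product of two models. We consider bounded scores that satisfy
\begin{equation}\label{eq:score}
|g(x,\pi)|\le B(x)\int\!\sqrt K\,d\pi,\qquad
|g(x,\pi')-g(x,\pi)|\le B(x)\int\!\sqrt K\,|d\pi'-d\pi|.
\end{equation}
After enlarging $B$, this covers $b\tanh(\bar f/b)$. If $f$ is bounded, it also covers the Gibbs
and Bayes scores. Moreover, it covers the differences of such scores between two models with the
same optimal density, for example a model and a redundant extension of it. For the difference of
two Gibbs or Bayes scores, the learner does not need to know $p_0$.

\begin{theorem}\label{th:ren}
Assume (\ref{eq:h1})--(\ref{eq:h3}), and let $\epsilon=\epsilon_n\in[0,1]$ be any sequence.

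{\rm(a)} For a bounded score satisfying (\ref{eq:score}), we have $\rho=O_p(1)$ and
$\|M\|=O_p(1)$. Hence the interval (\ref{eq:ci}) has length $O_p(1/n)$. This includes the
ordinary posterior, $\epsilon=0$.

{\rm(b)} Let $\epsilon\to0$ and $n\epsilon\to\infty$, and let the superscript $0$ refer to the
ordinary posterior of $X_1,\dots,X_N$. For the Gibbs score,
\[
nG=n\langle K\rangle^0+o_p(1),\qquad
\tr M=\sum_{i=1}^N\{\langle f_i\rangle^0+\beta C^0_{ii}\}+o_p(1).
\]
\end{theorem}

\begin{proof}
Put $U=nK(w)$ and $B_i=B(X_i)$. Let $\zeta_i=\zeta(\tau_i)$, where $\zeta$ takes values in
$[0,1]$. We have $\zeta_i=\int_0^11\{\zeta_i>y\}dy$, and $\{X_i;\ \zeta_i>y\}$ is a Poisson sample
of mean size at most $nP(\zeta_1>0)$. Apply (\ref{eq:h2}) to these samples. Since a Poisson variable
has variance equal to its mean, and $\sqrt K\le E_X[B]$ by (\ref{eq:h1}), we obtain
\begin{equation}\label{eq:emp}
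\Bigl|\sum_i\zeta_if_i-E[\zeta_1]U\Bigr|\le\Xi\sqrt U\quad(w\in W),\qquad
E[\Xi]\le c_1\sqrt{P(\zeta_1>0)},
\end{equation}
for a random variable $\Xi$, where $c_1=c_0+E_X[B]$.
For $\zeta_i=s_i$, this gives $U/4-\Xi^2\le\sum_is_if_i\le2U+\Xi^2$. By (\ref{eq:h3}),
\begin{equation}\label{eq:exp}
\langle e^{\beta U/8}\rangle\le e^{2\beta\Xi^2}\,
\frac{\int e^{-\beta U/8}d\varphi}{\int e^{-2\beta U}d\varphi}\le c_0^4e^{2\beta\Xi^2}=O_p(1).
\end{equation}
Put $Q=(n\epsilon)^{-1}\sum_{i\in A}B_i^2$, with $Q=0$ if $\epsilon=0$. Then $E[Q]\le E_X[B^2]$.

(a) Apply Lemma \ref{lem:rho} with $\psi^2=\beta U/8$ and $c_i=B_i\sqrt{8/(\beta n)}$. It gives
\[
\rho\le16\bigl(1+\log\langle e^{\beta U/8}\rangle\bigr)
\sup_{y>0}\frac1{ny}\sum_iB_i\,\omega_i(B_iy).
\]
The terms with $i\in A$ contribute at most $Q$ to the supremum. For the other terms,
$\omega_i(z)\le1\{\tau_i-\epsilon\le z\}$. The points $(X_i,\tau_i-\epsilon)$, $i\notin A$, can be
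embedded in a Poisson process on ${\cal X}\times[0,\infty)$ with intensity $n\,q(dx)\,dv$.
So their sum is at most
\[
Y(y)=\sum_{(x,v)}B(x)\,1\{v\le B(x)y\},
\]
where the sum runs over this larger process. Now $Y$ is a compound Poisson process with mean
$nyE_X[B^2]$, so $Y(y)/y$ is a nonnegative reverse martingale. The maximal inequality gives
$P(\sup_yY(y)/(ny)>z)\le E_X[B^2]/z$. Therefore $\rho=O_p(1)$.

Differentiating (\ref{eq:score}) in the weight $s_j$ gives
\[
|\chi_{ij}|\le\beta B_i\bigl\langle\sqrt K\,|f_j-\langle f_j\rangle|\bigr\rangle
\le2\beta B_iB_j\langle K\rangle.
\]
Hence
\[
\|M\|\le\Bigl(\frac{\langle U\rangle}{n}\sum_iB_i^2\Bigr)^{1/2}+2\beta\langle U\rangle Q=O_p(1).
\]
It follows that $\ell=O_p(1)$ as well.

(b) The density $d\pi/d\pi^0$ is proportional to $e^{\beta h}$, where $h=\sum_i(1-s_i)f_i$.
By (\ref{eq:emp}) with $\zeta_i=1-s_i$, we have $|h|\le O_p(\sqrt\epsilon)(1+U)$ uniformly in $w$.
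Since (\ref{eq:exp}) holds also for $\pi^0$,
\[
\int(1+U)\,|d\pi-d\pi^0|=O_p(\sqrt\epsilon).
\]
This proves the first claim. By (\ref{eq:emp}) with $\zeta_i=1$, we have
$|\sum_if_i|\le O_p(1)(1+U)$, so $\sum_i\langle f_i\rangle=\sum_i\langle f_i\rangle^0+o_p(1)$.
By (\ref{eq:h1}), $|C_{ii}-C^0_{ii}|\le O_p(\sqrt\epsilon)B_i^2/n$ uniformly in $i$. So replacing
$C$ by $C^0$ changes $V$ by $O_p(\sqrt\epsilon)Q=o_p(1)$.
Finally, $C_{ii}^0\le\langle U\rangle^0B_i^2/n$, and the marks are independent of the observations.
Given the observations, $\epsilon^{-1}\sum_{i\in A}C^0_{ii}$ has mean
$\bar\omega\sum_iC^0_{ii}=\sum_iC^0_{ii}+o_p(1)$, and its variance is at most
$\sum_i(C_{ii}^0)^2/\epsilon=O_p(1/(n\epsilon))$. This proves the second claim.
\end{proof}

Renormalizability is used only to bound the length of the interval. Its coverage holds by
Theorem \ref{th:ci} in any case.

\section{Nonrenormalizable Case}

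In this section, we show that a failure of renormalizability is visible in the sample, and that
it cannot be ignored.

\begin{theorem}\label{th:non}
Let $W$ be a compact metric space on which $\varphi$ has full support. Let $f(x,\cdot)$ be continuous,
with $E_X[\sup_w|f(X,w)|]<\infty$. Assume that there is no constant $c$ such that
\begin{equation}\label{eq:weak}
E_X[\min\{f(X,w)^2,|f(X,w)|\}]\le c\,K(w)\qquad(w\in W).
\end{equation}
Then, for the Gibbs score and any sequence $\epsilon_n\in[0,1]$, we have $\rho\to\infty$ in probability.
\end{theorem}

\begin{proof}
Suppose that $P(\rho<r)$ does not tend to zero for some $r$. Fix $w$. Let $\pi'$ and $\pi''$ be the
prior conditioned on small balls around $w$ and $w_0$, and put
$y(x)=|\bar f(x,\pi')-\bar f(x,\pi'')|/2$. For each $i$, at least one of $\pi'$ and $\pi''$ has
$\Delta_if\ge y(X_i)$. Hence, on the event $\rho<r$,
\[
\beta\sum_i\omega_i(y(X_i)/r)\,y(X_i)\le D(\pi'\|\pi)+D(\pi''\|\pi).
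\]
By the law of large numbers, the left side is $n\beta\bar\omega E_X[(1-e^{-y/r})y]+o_p(n)$.
On the right side,
\[
D(\pi'\|\pi)=D(\pi'\|\varphi)+\beta\sum_is_i\bar f(X_i,\pi')+\log Z,
\]
and similarly for $\pi''$. The uniform law of large numbers, applied to the thinned samples as in
(\ref{eq:emp}), gives $\sum_is_if_i=n\bar\omega K+o_p(n)$ uniformly on $W$.
Since $K\ge0$, we have $\log Z\le o_p(n)$. Therefore
\[
E_X[(1-e^{-y/r})\,y]\le\int K\,d\pi'+\int K\,d\pi''.
\]
As the balls shrink, $y(x)$ tends to $|f(x,w)|/2$ and the right side tends to $K(w)$.
Because $1-e^{-z}\ge\frac12\min\{z,1\}$, we obtain (\ref{eq:weak}) with a constant depending only on
$r$. This is a contradiction.
\end{proof}

If $f$ is bounded, then (\ref{eq:weak}) is the renormalizable condition. Thus, for a compact analytic
model with bounded $f$ and a prior of full support, {\it the interval (\ref{eq:ci}) for the Gibbs score
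has length $O_p(1/n)$ if and only if the problem is renormalizable}.
Theorem \ref{th:non} also applies to the example of \cite[Section 5]{Ren} on a compact interval around
$a=0$, where the left side of (\ref{eq:weak}) has order $a^2$ and $K=a^4/2$.

Let us show that $\rho$ cannot be removed from Theorem \ref{th:ci}. Let $q$ be uniform on
$\{-1,1\}^J$, let $\varphi$ be uniform on $W=\{1,\dots,J\}$, and put
\[
p(x|w)=q(x)\,e^{x_w}/\cosh1.
\]
With the reference function $q/\cosh 1$, we have $f(x,w)=-x_w$. Use the Gibbs score and a fixed
$\epsilon>0$. Then $b=1$ and $G=0$. Write $X_{iw}$ for the $w$th coordinate of $X_i$.
By the central limit theorem, the $J$ pairs
\[
\Bigl(\frac{\sum_is_iX_{iw}}{\sqrt{nE[s_1^2]}},\ \frac{\sum_iX_{iw}}{\sqrt n}\Bigr)
\]
converge to independent pairs of standard normal variables with correlation
$\gamma=\bar\omega/\sqrt{E[s_1^2]}>3/4$. The sums $\sum_is_iX_{iw}$ are separated by gaps of order
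$\sqrt n$. So, with probability tending to one, the posterior mass outside their maximizer $w^*$ is at
most $Je^{-\beta n^{1/4}}$. Hence $M$ differs from the diagonal matrix with entries $-X_{iw^*}$ by less
than any power of $1/n$, and
\[
\frac{\|M\|}{\sqrt n}\to1,\qquad
\frac{nG-\tr M}{\sqrt n}\to\gamma\max_{1\le w\le J}Z_w+\sqrt{1-\gamma^2}\,Z_0
\]
in law, where $Z_0,\dots,Z_J$ are independent standard normal variables.

For large $J$, WAIC is typically too small by about $\gamma\sqrt{2\log J}$ estimated standard errors.
Nevertheless eqs.(\ref{eq:o1}) and (\ref{eq:o2}) hold exactly, so the averages are restored by rare samples.
The spectral radius of $M$ tends to one. Taking $t=n^{-1/2}$ and $J$ large, we see that Theorem
\ref{th:ci}(b) would be false if $\kappa$ were replaced by $b$ plus the spectral radius. The condition
must take distant $\pi'$ into account, as (\ref{eq:er}) does.

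\section{Discussion}\label{sec:disc}

We now consider the relation to earlier work, models of high dimension, and the limits of the results.

\subsection{Relation to Earlier Work}

Firstly, change of variables formulas with a determinant for anticipating shifts are due to Ramer
\cite{Ramer} on Gaussian space, where their connection with the topological degree is also known \cite{UZ}.
Privault \cite{Privault} obtained such a formula on Poisson space. Theorem \ref{th:ft} is of this kind, and
its proof is a Kac--Rice computation. The new point is to shift auxiliary marks by $\log(1+tg)$. This makes
the Jacobian a statistic, and lets $q$ enter only through the generalization loss.
Equations (\ref{eq:o1}) and (\ref{eq:o2}) are analogues of the mean and variance formulas for
Kabanov--Skorohod integrals \cite{LMS}, and of Stein's formulas of the first and second order \cite{Bellec}.
Random likelihood weights were used by Newton and Raftery \cite{Newton} for a different purpose.

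Secondly, bounds from algorithmic stability \cite{BKZ}, including their recent optimal form \cite{Nguyen},
assume a stability or growth property of the learning problem in advance. Condition (\ref{eq:er}) concerns
only the sample that was observed. Catoni's localized and relative PAC-Bayes bounds \cite{Catoni} are
observable, and can attain the order $1/n$ under margin assumptions, but their width contains the complexity
term itself. In Theorem \ref{th:ci} with $\epsilon>0$, that term is placed in the center with its exact
coefficient, as (\ref{eq:waic}) and (\ref{eq:sqrt}) show. In this respect the closest precedent is the
two-sided bound of Campi and Garatti \cite{Campi} for compression schemes.

\subsection{Models of High Dimension}

The dimension of $W$ appears in neither Theorem \ref{th:ft} nor Theorem \ref{th:ci}.
Let $\epsilon>0$, and suppose that the observed posterior satisfies
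\[
\max\Bigl\{\sum_i(\Delta_if)^2,\ \sum_i(\Delta_ig)^2\Bigr\}\le2\sigma^2D(\pi'\|\pi)\qquad(\pi'\in{\cal P}).
\]
Then $\rho\le2\beta\sigma^2/\epsilon$ by the Cauchy--Schwarz inequality. Letting $\pi'\to\pi$ as in
(\ref{eq:inf}) shows that the block $A\times A$ of $\chi$ has operator norm at most $\beta\sigma^2$.
Hence $\|M\|\le\sqrt N(b+\beta\sigma^2/\epsilon)$.

For example, take logistic regression in $\RR^d$ with the standard normal prior, the conditional log loss
$f$, and $g=b\tanh(\bar f/b)$. The posterior is strongly log-concave, so it satisfies Talagrand's inequality
${\cal W}_2(\pi',\pi)^2\le2D(\pi'\|\pi)$ for the Wasserstein distance \cite{Otto}. Thus $\sigma$ may be taken to
be the operator norm of the design matrix. If the inputs are centered normal with covariance $I/d$ and
$n=O(d)$, then $\sigma=O_p(1)$. For fixed $\epsilon$, Theorem \ref{th:ci}(b) with $t=n^{-1/2}$ gives an interval
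for $G$ of length $O_p(n^{-1/2})$. This holds for every law of the labels, even if $d>n$.

\subsection{Sample Size and Weights}

Our sample size is Poisson. If $n_0$ observations are given, one may put
$n=n_0-\sqrt{2n_0\log(1/\delta)}$, provided that it is positive, and use the first $N$ of them.
Then $N\le n_0$ with probability at least $1-\delta$. We have not obtained an exact identity for a fixed
sample size.

Theorem \ref{th:ft} needs $\epsilon>0$, although $\epsilon$ may be arbitrarily small. Theorem \ref{th:ci} allows
$\epsilon=0$, but its interval is then centered at the training loss. It also needs a known bound on the score,
so an unbounded log loss must be truncated for evaluation, though not for learning. Lastly, $\rho$ is
determined by the sample, but we have not studied the cost of computing it or the bound in Lemma \ref{lem:rho}.

\section{Conclusion}

We proved that the equation of states is the first term of an exact fluctuation theorem, which holds for
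renormalizable and nonrenormalizable problems alike. Renormalizability has an observable counterpart, and this
counterpart converts the theorem into a confidence interval for the generalization loss of the posterior that
was actually obtained. It remains to determine the optimal length of such intervals in general
nonrenormalizable problems.

\end{document}
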